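\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The order of Lasserre relaxations in non-convex binary compressed sensing:
long signals and Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the non-convex approach to binary compressed sensing, a signal of length $n$ with $k$ ones is recovered by minimizing a quadratic functional with penalty weight $\lambda$ over $[0,1]^n$. We ask at which order the Lasserre hierarchy built on the box constraints certifies that the signal is the global minimizer. We consider $m$ noise-free Gaussian measurements with $Ck\log n\le m\le k^2$, any $0<\lambda\le 1/30$, and long signals, $\log n\ge\log^2k$. With $\kappa=k/\sqrt m$, we prove that, with high probability, the order must be at least $c(\sqrt\kappa+\kappa\sqrt\lambda)$. This bound is attained up to a factor $O(\log n)$ if also $m\ge\lambda k^{3/2+\epsilon}\sqrt{\log n}$. At asymptotically smaller orders, the relaxation keeps the whole bias of the Lasso. For any fixed order, the number of measurements needed is proportional to $k^2$, however small $\lambda$ is, and this already holds when $n$ is a large enough power of $k$.
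\end{abstract}

\section{Introduction}\label{sec:intro}
In binary compressed sensing (BCS), a vector $\xtrue\in\{0,1\}^n$ with $k$ ones must be reconstructed from $y=A\xtrue$, where $A$ has $m<n$ rows. If $A$ is Gaussian, linear programming over $[0,1]^n$ succeeds with $O(k\log n)$ measurements \cite{sto10,kei17}. Its penalized counterpart, the Lasso, is biased. Fosson \cite{fos18} removed the bias by means of a minimax concave penalty \cite{zha10} of weight $\lambda$. The resulting functional $\fun$ is quadratic. For generic $A$, $m\ge k$ and small $\lambda$, its only binary local minimizer is $\xtrue$.

Two matters are left open in \cite{fos18}. The first is when $\xtrue$ is the global minimizer. For Gaussian matrices, standard arguments in the style of \cite{zha12} show that $O(k\log n)$ measurements suffice. The second comes from the reason given there for choosing this penalty: as $\fun$ is a polynomial, its global minimum can be computed by the methods of \cite{las15}. These solve a sequence of semidefinite relaxations, the one of order $d$ having size $n^{O(d)}$. The order that is actually needed is the subject of this paper.

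Our main contribution is a lower bound on the first exact order $d^*$, together with a certificate that matches it. Let $A$ be Gaussian, $Ck\log n\le m\le k^2$, $\lambda\le1/30$ and $\log n\ge\log^2k$. We prove that, with high probability,
\begin{equation}\label{eq:main}
d^*\ \ge\ c\left[\Big(\frac{k^2}{m}\Big)^{1/4}+\Big(\frac{\lambda k^2}{m}\Big)^{1/2}\right].
\end{equation}
If moreover $m\ge\lambda k^{3/2+\epsilon}\sqrt{\log n}$, which is no restriction when $\lambda\le 1/k$, then \eqref{eq:main} is tight up to a factor $O(\log n)$. If in addition $\lambda$ is fixed and $m=o(k^2)$, then $d^*$ equals $(k/\sqrt m)\log n/\log k$ up to constants. The first term of \eqref{eq:main} does not depend on $\lambda$. Hence taking $\lambda$ small, which yields the uniqueness results of \cite{fos18}, does not keep the order bounded.

Earlier lower bounds are of a different kind. Concave penalized least squares is NP-hard in the worst case \cite{che17}, which says nothing about Gaussian matrices. A barrier at $m\approx k^2$ is known for verifiable conditions that cover all supports at once \cite{jud11}, and there is evidence for one in the certification of restricted isometry \cite{din21}. The closest results on Lasserre relaxations are the bounds for sparse principal component analysis \cite{ma15,pot20}, which reach polynomial orders in \cite{pot20}. They concern regimes believed to be hard for all efficient algorithms. Our problem involves a single signal, and wherever we show \eqref{eq:main} to be tight, its optimality can be verified directly in polynomial time. The obstruction thus lies in the hierarchy itself. Our bounds do not cover formulations with further constraints, such as the equations $Ax=y$ in \cite{fos19}.

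The proof treats a certificate as a family of polynomial Lagrange multipliers, and shows that these must vary faster than their degree allows. Extremal properties of polynomials were used to bound the degree of positivity certificates in \cite{ste96,lee16}, and the reduction to few variables by averaging is classical \cite{nis94}. The bracket in \eqref{eq:main} has the same form as the bound of Nayak and Wu \cite{nay99} for counting $\lambda k$ ones among $k$ bits within an error $\sqrt m$. Our certificate uses the folklore bound on sparse singular values by pairwise inner products; see \cite[Fact 1.4]{dia24}.

Section \ref{sec:ps} defines the relaxations. Section \ref{sec:lim} proves the lower bound. Section \ref{sec:gua} constructs the certificate and compares the two bounds. Section \ref{sec:con} concludes.

\section{Problem statement}\label{sec:ps}
The functional of \cite{fos18} is
\begin{equation}\label{eq:F}
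\fun(x)=\frac12\|y-Ax\|^2+\lambda\sum_{i=1}^n\Big(x_i-\frac12x_i^2\Big),\qquad x\in[0,1]^n,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. In particular, $\fun(\xtrue)=\lambda k/2$. Let $\T_d$ be the set of sums of polynomials
\begin{equation}\label{eq:terms}
P(x)^2\prod_{i\in I}x_i\prod_{i\in I'}(1-x_i),\qquad I,I'\subseteq\{1,\dots,n\},
\end{equation}
each of degree at most $2d$. The relaxation of order $d$ has value
\[
\fun_d=\sup\{\Gamma\in\R:\ \fun-\Gamma\in\T_d\}\ \le\ \min_{[0,1]^n}\fun .
\]
All products of the constraints are allowed in \eqref{eq:terms}. Therefore, our lower bound also applies to the weaker version of the hierarchy that omits them.

The dual problem minimizes $\E(\fun)$ over the linear functionals $\E$ that are nonnegative on $\T_d$ and have $\E(1)=1$. The uniform measure on the box is strictly feasible for it, so its value is also $\fun_d$. An optimal $\E$ provides the estimate $\widehat x_i=\E(x_i)$. We study
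\[
\Delta_d=\frac{\fun(\xtrue)-\fun_d}{\lambda^2k/8}\ \ge0,\qquad d^*=\inf\{d\ge1:\Delta_d=0\}.
\]
As we show below, $\Delta_d\approx1$ means that the relaxation is no better than the Lasso.

Let $S$ be the support of $\xtrue$, let $a_1,\dots,a_n$ be the columns of $A$, and put $H=A_{S^C}$ and $N=n-k$. We use the coordinates $u=\one-x_S$ and $v=x_{S^C}$, in which $\xtrue$ is the origin. The residual is $\xi=y-Ax=A_Su-Hv$, and
\begin{equation}\label{eq:f}
f:=\fun-\fun(\xtrue)=\frac12\|\xi\|^2-\frac\lambda2\|u\|^2+\lambda\sum_{j\in S^C}\Big(v_j-\frac12v_j^2\Big).
\end{equation}

\section{Theoretical limits}\label{sec:lim}
We first record that $\xtrue$ is the global minimizer and that $\Delta_d\le1+o(1)$. We then prove that low orders cannot improve on this bound.

Throughout, $k\to\infty$, and $n,m,\lambda,d$ may depend on $k$. We write w.h.p.\ for ``with probability tending to one''. The letters $c,C$ denote positive absolute constants, which may change from line to line. We set
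\[
\kappa=\frac{k}{\sqrt m},\qquad r=\frac{\log n}{\log k},\qquad q=\frac\lambda2 .
\]

\begin{assumption}\label{ass}
For sufficiently large absolute constants $C_0$ and $r_0$:
\begin{itemize}
\item[({\tt a})] $\xtrue$ is deterministic, $A$ has independent $\mathcal N(0,1/m)$ entries, and $0<\lambda\le1/30$;
\item[({\tt b})] $C_0k\log n\le m<n$;
\item[({\tt c})] $m\le k^2$ and $r\ge r_0$.
\end{itemize}
\end{assumption}

Condition ({\tt a}) covers the matrix ensemble and the weight $\lambda=10^{-2}$ used in the experiments of \cite{fos18}. Condition ({\tt b}) is the usual one in compressed sensing. Condition ({\tt c}) is needed only for the lower bound.

Let $B=(A_S^TA_S)^{-1}A_S^TH$, with columns $b_j$, $j\in S^C$. Under ({\tt a})-({\tt b}), standard Gaussian estimates \cite{ver18} give, w.h.p.,
\begin{equation}\label{eq:G1}
\|A_S^TA_S-I\|=o(1),\qquad \max_j\|a_j\|\le2,
\end{equation}
and, for all $j\ne l$,
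\begin{equation}\label{eq:G2}
|\ip{\one}{b_j}|\le\frac18,\qquad \|b_j\|^2\le\eta:=\frac1{320},\qquad
|\ip{b_j}{b_l}|\le\chi:=\frac{C\sqrt{(k+\log n)\log n}}{m}.
\end{equation}
Indeed, given an $A_S$ as in \eqref{eq:G1}, the $b_j$ are independent centered Gaussian vectors with covariance at most $(2/m)I$. A union bound gives $|\ip{\one}{b_j}|\le C\sqrt{k\log n/m}$ and $\|b_j\|^2\le C(k+\log n)/m$. The last estimate follows by conditioning on $b_l$. We also use \cite[Theorem 1]{ras10}: w.h.p.,
\begin{equation}\label{eq:RE}
\|Ah\|\ge\tfrac14\|h\|-9\sqrt{\log n/m}\,\|h\|_1\qquad\text{for all }h\in\R^n.
\end{equation}
The following statement uses only standard tools, and serves as a baseline.

\begin{theorem}\label{thm:base}
Under Assumption \ref{ass}.({\tt a})-({\tt b}), w.h.p.\ $\xtrue$ is the unique global minimizer of $\fun$, and $\Delta_d\le1+o(1)$ for all $d\ge1$. If $\Delta_d\ge1-o(1)$, then every estimate $\widehat x$ of order $d$ satisfies
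\[
\|\widehat x-(1-\lambda/2)\xtrue\|=o(\lambda\sqrt k).
\]
\end{theorem}

\begin{proof}
Let $x\in[0,1]^n$ satisfy $f(x)\le0$, and put $h=x-\xtrue$. By \eqref{eq:f}, $\|Ah\|^2\le\lambda\|h\|^2$ and $\|v\|_1\le\|u\|^2\le\|u\|_1$. Thus $\|h\|_1\le2\sqrt k\|h\|$, and \eqref{eq:RE} gives $\|Ah\|\ge\|h\|/5$. Since $\lambda<1/25$, we get $h=0$.

Let $\nu_0=A_S(A_S^TA_S)^{-1}\one$ be the dual vector of \cite{fuc04}. By \eqref{eq:G1}, $\|\nu_0-y\|=o(\sqrt k)$ and $\|y\|^2=(1+o(1))k$. Expanding the square shows that
\begin{equation}\label{eq:lasso}
f+\frac{q^2}2\|\nu_0\|^2=\frac12\|\xi-q\nu_0\|^2+q\sum_{j\in S^C}\big(1-\ip{\one}{b_j}\big)v_j+q\sum_{i=1}^nx_i(1-x_i).
\end{equation}
The right side belongs to $\T_1$, so $\Delta_d\le1+o(1)$.

Suppose that $\Delta_d\ge1-o(1)$, and apply an optimal $\E$ to \eqref{eq:lasso}. The left side becomes $o(\lambda^2k)$. Hence $\|\E(\xi)-q\nu_0\|=o(\lambda\sqrt k)$ and $\|\widehat x_{S^C}\|_1=o(\lambda k)$. The vector $h=\widehat x-(1-q)\xtrue$ then has $\|Ah\|=o(\lambda\sqrt k)$ and $\|h\|_1\le\sqrt k\|h\|+o(\lambda k)$. The claim follows from \eqref{eq:RE}.
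\end{proof}

Subtracting the last sum in \eqref{eq:lasso} from $\fun$ gives the Lasso functional with weight $\lambda/2$. This is why we call $\Delta_d\approx1$, with the shrinkage by $1-\lambda/2$, the Lasso bias.

For the lower bound we need two classical facts on a polynomial $P$ of degree at most $D$ in one variable \cite{bor95}. The first is Markov's inequality, iterated. If $\|P\|\le M$ on $[t_0,t_0+1/4]$, then
\begin{equation}\label{eq:markov}
\|P^{(l)}(t_0)\|\le(8D^2)^lM\qquad\text{for all }l\ge0 .
\end{equation}
By duality, $P$ may take values in any normed space. The second is Bernstein's growth estimate. If $P$ is complex-valued, $|P|\le M$ on $[0,1]$ and $0<\rho\le1/2$, then
\begin{equation}\label{eq:bern}
|P(\rho+t)|\le Me^{3D|t|/\sqrt\rho}\qquad\text{for complex }|t|\le\rho/2 .
\end{equation}
To obtain this form, write $z=(1-\cos\zeta)/2$. Then $|P(z)|\le Me^{D|\mathrm{Im}\,\zeta|}$, and $|d\zeta/dz|=|z(1-z)|^{-1/2}\le3/\sqrt\rho$ on the disc $|z-\rho|\le\rho/2$.

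For a function $\psi$ on $\{0,1\}^S$, we denote its multilinear extension by $\overline\psi$. If $\psi$ is given by a polynomial of degree at most $D$, then $\overline\psi$ has degree at most $D$. On $[0,1]^S$, the values of $\overline\psi$ are averages of those of $\psi$, and its mixed derivatives satisfy
\begin{equation}\label{eq:diff}
|\partial_J\overline\psi|\le2^{|J|}\max|\psi|,\qquad J\subseteq S.
\end{equation}

\begin{theorem}\label{thm:low}
Under Assumption \ref{ass}, w.h.p.\ the following holds simultaneously for all $\lambda\in(0,1/30]$ and all $d\ge1$:
\begin{equation}\label{eq:low}
\Delta_d\ \ge\ 1-o(1)-\frac{C\,k^{C/r}}{\kappa}\,\min\Big\{d^2,\ \frac1\lambda+\frac{d}{r\sqrt\lambda}\Big\}.
\end{equation}
If $r\ge16d$, the factor $k^{C/r}$ can be omitted.
\end{theorem}

\begin{proof}
By ({\tt b})-({\tt c}), $r\le\log n\le k$. The claim is therefore trivial for $d>k^2$, and we assume $D:=2d\le2k^2$. We write $O^*(z)$ for a quantity of norm at most $k^Cz$, with $C$ independent of $r_0$. Taking $r_0$ large ensures that all the terms $O^*(N^{-1/4})$ below are $o(1)$.

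\medskip\noindent\emph{Step 1: properties of the matrix.}
Condition on $A_S$, with $\|A_S\|\le2$. We may generate the columns of $H$ as
\[
a_j=\frac{A_Sg_j}{2\sqrt m}+a_j',\qquad g_j\sim\mathcal N(0,I_k),\qquad a_j'\sim\mathcal N\Big(0,\frac1m\big(I-\tfrac14A_SA_S^T\big)\Big),
\]
with all the $g_j$ and $a_j'$ independent. Let $\sigma_j=(\sigma_{ij})_{i\in S}$ be the vector of signs of $g_j$. For $J\subseteq S$, let $\sigma^J\in\{\pm1\}^N$ have entries $\prod_{i\in J}\sigma_{ij}$. Put $\beta=(2\pi m)^{-1/2}$. The mean of $\sigma^J_ja_j$ is $\beta a_i$ if $J=\{i\}$, and zero if $|J|\ne1$. We apply the sub-Gaussian Hoeffding inequality to each coordinate, with a union bound over $2^k(m+1)$ events. W.h.p., for all $J$,
\begin{equation}\label{eq:signs}
\frac{\ip{\one}{\sigma^J}}N=1_{J=\emptyset}+O^*(N^{-1/2}),\qquad
\frac{H\sigma^J}N=O^*(N^{-1/2})+\begin{cases}\beta a_i&J=\{i\},\\0&|J|\ne1.\end{cases}
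\end{equation}
Also, w.h.p.\ the eigenvalues of $HH^T$ are at least $N/(2m)$. Then $H^+=H^T(HH^T)^{-1}$ satisfies
\begin{equation}\label{eq:pinv}
\|H^+z\|_\infty\le\frac{4m}N\|z\|,\qquad \|(H^+)^Tw\|\le\frac{4m}N\|w\|_1 .
\end{equation}
Let $\Pi=I-H^+H$ be the projection onto $\ker H$. By \eqref{eq:signs} and \eqref{eq:pinv},
\[
w_0:=\Pi\one\in[3/4,5/4]^N,\qquad \|\Pi\sigma^J\|_\infty=O^*(1).
\]
These events do not involve $\lambda$ or $d$. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 2: multipliers.}
Suppose that $f+\gamma\in\T_d$. We must bound $\gamma$ from below, so we may assume $\gamma\le\lambda k$. Assign each term \eqref{eq:terms} with $I\cap S^C\ne\emptyset$ to one index $j\in I\cap S^C$. This gives an identity
\begin{equation}\label{eq:mult}
\frac{f+\gamma}\lambda=G(u,v)+\sum_{j\in S^C}v_j\,\mu_j(u,v),
\end{equation}
whose summands have degree at most $D$. Each $\mu_j$ is nonnegative on the box. The polynomial $G$ is nonnegative on the larger set $[0,1]^k\times[-1,1]^N$, since none of its terms uses a constraint $v_j\ge0$.

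We evaluate \eqref{eq:mult} only at points with $u\in\{0,1\}^S$ and $\xi=qy$. There,
\begin{equation}\label{eq:slice}
\frac{f+\gamma}\lambda=\frac\gamma\lambda+\frac\lambda8\|y\|^2-\frac12\|u\|^2+\ip{\one}{v}-\frac12\|v\|^2\ \le\ 2k+\ip{\one}{v}.
\end{equation}
Put $\tau=k^3/N$ and
\[
v^0(u)=H^+A_S(u-q\one),\qquad v^1(u)=v^0(u)+\tau w_0 .
\]
Both points have residual $qy$. By \eqref{eq:pinv}, $\|v^0\|_\infty\le8m\sqrt k/N\le\tau/4$. Thus $v^1\in[\tau/2,3\tau/2]^N$ lies in the box, while $v^0$ may have negative entries. Let $\mu^0(u)$ and $\mu^1(u)$ be the vectors of multipliers at $(u,v^0(u))$ and $(u,v^1(u))$. They are polynomials in $u$ of degree at most $D$. Define
\[
\nu(u)=(H^+)^T\big(\one-\mu^0(u)\big),\qquad
\Xi(\rho)=\sum_{i\in S}\ip{a_i}{\partial_i\overline\nu(\rho\one)} .
\]
The inequality $G(u,v^0(u))\ge0$ yields
\[
0\le\frac\gamma\lambda+\frac\lambda8\|y\|^2-\frac12\|u\|^2+\sum_{i\in S}(u_i-q)\ip{a_i}{\nu(u)} .
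\]
Average this over independent Bernoulli variables $u_i$ of mean $q$. The term $\|u\|^2/2$ has mean $\lambda k/4$, and the last sum has mean $q(1-q)\Xi(q)$. Hence
\begin{equation}\label{eq:gap}
\frac{\gamma}{\lambda^2k/8}\ \ge\ 1-o(1)-\frac{4|\Xi(q)|}k .
\end{equation}
It remains to bound the polynomial $\Xi$.

\medskip\noindent\emph{Step 3: the vector $\one-\mu^1(u)$ is nearly orthogonal to $\ker H$.}
Fix $u$ and $w\in\ker H\cap[1/2,2]^N$, and consider the line $v(t)=v^1+tw$. Write $G(t)$ and $\mu(t)$ for the restrictions to this line. For $t\in[0,1/4]$, the entries of $v(t)$ lie between $(\tau+t)/2$ and $2(\tau+t)\le1$. All the summands in \eqref{eq:mult} are then nonnegative, and by \eqref{eq:slice} their sum is at most $4N(\tau+t)$. Consequently,
\[
G(0)=O^*(1),\qquad 0\le G(t)\le2N,\qquad\|\mu(t)\|_1\le8N\qquad(0\le t\le1/4).
\]

First take $w=w_0$, so that $\mu^0=\mu(-\tau)$. Taylor's formula and \eqref{eq:markov} give $\|\mu^0-\mu^1\|_1\le8N(e^{8D^2\tau}-1)=O^*(1)$. With \eqref{eq:pinv}, we obtain
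\begin{equation}\label{eq:nu}
\nu=O^*(1),\qquad (H^+)^T(\one-\mu^1)=\nu+O^*(N^{-1}).
\end{equation}

For general $w$, we argue as in Glaeser's inequality \cite{gla63}. The values $G(\pm N^{-1/2})$ are both nonnegative. By \eqref{eq:markov}, they equal $\pm G'(0)N^{-1/2}+O^*(1)$. Therefore, $G'(0)=O^*(\sqrt N)$. On the other hand, differentiating \eqref{eq:mult} along the line gives
\[
G'(0)=\ip{w}{\one-\mu^1}-\ip{w}{v^1}-\ip{v^1}{\mu'(0)} .
\]
The last two terms are $O^*(1)$, because $\|v^1\|_\infty\le2\tau$ and $\|\mu'(0)\|_1\le64D^2N$. Thus $\ip{w}{\one-\mu^1}=O^*(\sqrt N)$. Applying this to $w_0$ and to $w_0+W/(4\|W\|_\infty)$, we conclude that
\begin{equation}\label{eq:flat}
\ip{W}{\one-\mu^1(u)}=O^*\big(\sqrt N\,\|W\|_\infty\big)\qquad\text{for all }W\in\ker H.
\end{equation}

We also need a bound on each single multiplier. Let $\mathbf e_j$ be a coordinate vector, and consider now $v(t)=v^1+t\Pi\mathbf e_j$ for $t\in[0,1/4]$. Since $\|H^+a_j\|_\infty\le8m/N\le\tau$, we have $v(t)-t\mathbf e_j\in[0,2\tau]^N$. By \eqref{eq:mult} and \eqref{eq:slice}, the polynomial $t\,\mu_j(u,v(t))$ lies between $0$ and $2k+2k^3+1$. Its derivative at zero is $\mu_j^1(u)$, so \eqref{eq:markov} gives
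\begin{equation}\label{eq:single}
0\le\mu_j^1(u)\le K:=k^C .
\end{equation}

\medskip\noindent\emph{Step 4: an averaged multiplier.}
We evaluate each multiplier at a point shifted in the direction of its own sign vector. Put $M_J(u)=N^{-1}\ip{\sigma^J}{\mu^1(u)}$ and
\[
\Psi(\rho,t)=\frac1N\sum_{j\in S^C}\overline{\mu^1_j}(\rho\one+t\sigma_j)=\sum_{J\subseteq S}t^{|J|}\,\partial_J\overline{M_J}(\rho\one).
\]
The second equality is Taylor's formula for multilinear polynomials. As a polynomial in the two variables $\rho+t$ and $\rho-t$, $\Psi$ has degree at most $D$. By \eqref{eq:single},
\begin{equation}\label{eq:psi}
0\le\Psi(\rho,t)\le K\qquad\text{whenever }\rho\pm t\in[0,1].
\end{equation}
To compute its first coefficients, write
\[
\ip{\sigma^J}{\one-\mu^1}=\ip{\Pi\sigma^J}{\one-\mu^1}+\ip{H\sigma^J}{(H^+)^T(\one-\mu^1)} .
\]
By \eqref{eq:signs}, \eqref{eq:nu} and \eqref{eq:flat}, uniformly in $u$ and $J$,
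\[
M_J(u)=O^*(N^{-1/2})+\begin{cases}1&J=\emptyset,\\-\beta\ip{a_i}{\nu(u)}&J=\{i\},\\0&|J|\ge2.\end{cases}
\]
Let $L=\lfloor r/8\rfloor$, so that $\sum_{l\le L}(2k)^l\le2n^{1/4}$. We apply \eqref{eq:diff} to the errors. For $\rho\in[0,1]$ and $|t|\le1$, the terms of $\Psi$ of degree at most $L$ in $t$ then sum to
\begin{equation}\label{eq:head}
1-\beta t\,\Xi(\rho)+O^*(N^{-1/4}).
\end{equation}

\medskip\noindent\emph{Step 5: the bound on $\Xi$.}
Fix $0<\rho\le1/2$, and put $R=\min\{\rho/2,\,L\sqrt\rho/D\}$. By \eqref{eq:psi} and by \eqref{eq:bern} in each of the two variables, $|\Psi(\rho,t)|\le Ke^{6L}$ for complex $|t|\le R$. Cauchy's estimate bounds the coefficient of $t^l$ by $Ke^{6L}R^{-l}$. At
\[
t=\pm t_*,\qquad t_*=\frac{R}{2e^6K^{1/L}},
\]
the terms of degree larger than $L$ therefore contribute at most $\sum_{l>L}2^{-l}\le1$ in absolute value. Since $\Psi(\rho,\pm t_*)\ge0$, \eqref{eq:head} forces $\beta t_*|\Xi(\rho)|\le3$. That is,
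\begin{equation}\label{eq:Xi}
|\Xi(\rho)|\le C\sqrt m\,k^{C/r}\Big(\frac1\rho+\frac D{r\sqrt\rho}\Big),\qquad0<\rho\le\frac12 .
\end{equation}
If $r\ge16d$, there are no terms of degree larger than $L$. We can then take $t_*=\rho$, and the factor $k^{C/r}$ disappears.

On $[1/(4D^2),1/2]$, the right side of \eqref{eq:Xi} is at most $C\sqrt m\,k^{C/r}D^2$. Expanding $\Xi$ at $1/(4D^2)$ and using \eqref{eq:markov} extends this bound to $[0,1/2]$, at the cost of a factor $e^2$. Inserting the two bounds on $|\Xi(q)|$ in \eqref{eq:gap} proves \eqref{eq:low}.
\end{proof}

The squares in \eqref{eq:terms} entered the proof only through their sign. Hence \eqref{eq:low} remains true if they are replaced by arbitrary polynomials that are nonnegative on $[-1,1]^n$, under the same bound on the degree.

\section{Theoretical guarantees}\label{sec:gua}
We now construct exact certificates, and then compare their order with Theorem \ref{thm:low}.

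\subsection{Certificate}
We write $P\preceq Q$ if $Q-P$ is a sum of terms \eqref{eq:terms}. Such sums are closed under multiplication, and their degrees add. By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{sze75}, a polynomial in $t$ that is nonnegative on $[t_0,t_1]$ is a sum of squares multiplied by $1$, $t-t_0$, $t_1-t$ or $(t-t_0)(t_1-t)$, with no increase of degree. Thus, if $t_0\preceq X\preceq t_1$, we may substitute $X$ in any polynomial inequality valid on $[t_0,t_1]$.

For an integer $p\ge1$, let $\omega_p$ be the Fej\'er polynomial of degree $p-1$, defined by $\omega_p(\sin^2\zeta)=\sin^2(p\zeta)/(p\sin\zeta)^2$. On $[0,1]$,
\begin{equation}\label{eq:fejer}
0\le\omega_p(t)\le1,\qquad t\,\omega_p(t)\le p^{-2},\qquad1-\omega_p(t)\le p^2t .
\end{equation}
The last bound follows from $\omega_p(0)=1$ and Markov's inequality for $\omega_p-1/2$. Let $p_1$ be the least integer $p\ge1$ such that $p^2\ge32\kappa\sqrt{\log(ep)}$. Then $p_1=1$ if $m\ge1024k^2$, and $p_1\le C\sqrt\kappa\,\log^{1/4}(e\kappa)$ if $\kappa\ge1$.

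\begin{theorem}\label{thm:up}
Fix $\epsilon>0$. Under Assumption \ref{ass}.({\tt a})-({\tt b}), w.h.p.:
\begin{itemize}
\item[(i)] if $\lambda\le1/(8p_1^2)$, then $d^*\le p_1$;
\item[(ii)] if $\lambda>1/(8p_1^2)$ and $m\ge\lambda k^{3/2+\epsilon}\sqrt{\log n}$, then $d^*\le C_\epsilon\,r\kappa\sqrt{\lambda\log(1/\lambda)}$,
\end{itemize}
where $C_\epsilon$ depends only on $\epsilon$. In particular, $d^*=1$ if $m\ge1024k^2$.
\end{theorem}

\begin{proof}
Take $p=p_1$ in case (i), and $p=\lfloor(8\lambda)^{-1/2}\rfloor<p_1$ in case (ii). In both cases, $\lambda p^2\le1/8$. Put
\[
s=\sum_{i\in S}u_i,\qquad\omega=\omega_p(s/k),\qquad U=\omega u,\qquad z=U+(1-\omega)\one,\qquad X_j=\ip{U}{b_j}.
\]
The vector $z$ is close to $u$ near the origin and close to $\one$ far from it. By \eqref{eq:fejer},
\[
\ip zu=\omega\|u\|^2+(1-\omega)s\succeq\|u\|^2,\qquad
\|z\|^2\preceq2\omega^2\|u\|^2+2k(1-\omega)^2\preceq2p^2\ip zu .
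\]
The projection of $\xi$ onto the range of $A_S$ is $A_S(u-Bv)$. Hence $\|\xi\|^2\succeq\frac12\|u-Bv\|^2$, by \eqref{eq:G1}. Completing a square, we obtain
\[
\frac{\|\xi\|^2}{2\lambda}\succeq\ip{z}{u-Bv}-\lambda\|z\|^2\succeq\frac34\|u\|^2-\ip z{Bv}.
\]
Moreover, $v_j-v_j^2/2\succeq v_j/2$, and $\ip z{b_j}\preceq X_j+1/8$ by \eqref{eq:G2}. Thus \eqref{eq:f} gives
\begin{equation}\label{eq:red}
\frac f\lambda\ \succeq\ \frac14\|u\|^2+\frac18\sum_jv_j-\sum_jv_j\Big(X_j-\frac14\Big),
\end{equation}
with a certificate of degree at most $2p$.

Next, we bound $X_j$. Let $\theta=3\sqrt{\log(ep)/m}$. Given $A_S$, the sum $\sum_i(|b_{ij}|-\theta)_+$ has mean at most $k\sqrt{2/m}\,e^{-m\theta^2/4}\le\kappa/p^2$, and it is a $\sqrt k$-Lipschitz function of $b_j$. By Gaussian concentration and ({\tt b}), w.h.p.\ it is at most $\kappa/p^2+1/8$ for every $j$. Then $\pm\ip u{b_j}\preceq\theta s+\kappa/p^2+1/8$. Multiplying by $\omega$ and using \eqref{eq:fejer}, we find
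\begin{equation}\label{eq:range}
\pm X_j\preceq\Lambda:=\frac{4\kappa\sqrt{\log(ep)}}{p^2}+\frac18,
\end{equation}
in degree $p$. In case (i), $\Lambda\le1/4$, so \eqref{eq:red} and \eqref{eq:range} show that $f\in\T_p$.

In case (ii), $\Lambda>1/4$, and we must certify that few of the $X_j$ exceed $1/4$. Here $\kappa>1/32$, so ({\tt b}) gives $\log n\le Ck$. Put
\[
V=k/p^2\le32\lambda k,\qquad \delta=k^{-\epsilon/3},\qquad L=\lceil2r/\epsilon\rceil .
\]
For large $k$, the hypothesis on $m$ gives $\chi V\le Ck^{-\epsilon}\le\delta^2/4$. Also, $(400\delta^2)^L\le1/N$.

Let $p'=\lceil6\Lambda\rceil\le10\Lambda$, and define
\[
\alpha(X)=1-\omega_{p'}(X^2/\Lambda^2),\qquad
\varphi(X)=\sum_{l=L}^{2L}\binom{2L}l\alpha(X)^l\big(1-\alpha(X)\big)^{2L-l}.
\]
On $[-\Lambda,\Lambda]$, \eqref{eq:fejer} gives $0\le\alpha\le\min\{1,100X^2\}$, and $\alpha\ge1/2$ for $|X|\ge1/4$. As $\varphi$ is a binomial tail probability, it follows that $0\le\varphi\le\min\{1,(400X^2)^L\}$, and $\varphi\ge1/2$ for $|X|\ge1/4$. Set
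\[
Y_j=X_j\varphi(X_j),\qquad Z_j=X_jY_j+X_j^2/N,\qquad Z=\sum_jZ_j .
\]
The inequalities
\begin{equation}\label{eq:uni}
Y_j^2\preceq Z_j,\qquad\pm\delta Y_j\preceq Z_j,\qquad X_j-\tfrac14\preceq8Z_j
\end{equation}
follow from \eqref{eq:range}, since they hold pointwise for $X_j\in[-\Lambda,\Lambda]$. For the second one, use the first summand of $Z_j$ when $|X_j|\ge\delta$, and the second summand otherwise.

Multiplying the middle inequalities for two indices gives $\pm\delta^2Y_jY_l\preceq Z_jZ_l$. Hence, by \eqref{eq:G2},
\begin{equation}\label{eq:two}
\|BY\|^2\preceq\eta Z+\frac{Z^2}{4V},\qquad0\preceq Z\preceq\ip U{BY}+\eta\|U\|^2 .
\end{equation}
Furthermore, $\|U\|^2\preceq\omega s\preceq V$ and $\|U\|^2\preceq\|u\|^2$. We square the second relation in \eqref{eq:two} and use the Cauchy--Schwarz inequality, which is a sum-of-squares identity:
\[
Z^2\preceq2V\|BY\|^2+2\eta^2V^2\preceq2\eta VZ+\tfrac12Z^2+2\eta^2V^2 .
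\]
Thus $Z^2\preceq4\eta VZ+4\eta^2V^2$. Together with $(Z-5\eta V)^2\succeq0$, this gives $Z\preceq5\eta V$. Returning to \eqref{eq:two}, we get $\|BY\|^2\preceq3\eta Z$, and then
\[
Z\preceq\frac{\|BY\|^2}{6\eta}+\frac{5\eta}2\|U\|^2\preceq\frac Z2+\frac{5\eta}2\|u\|^2 .
\]
By \eqref{eq:uni}, we conclude that $\sum_jv_j(X_j-1/4)\preceq8Z\preceq40\eta\|u\|^2=\|u\|^2/8$. Inserting this in \eqref{eq:red} proves that $f\succeq0$.

Each $Z_j$ has degree at most $4Lpp'$, and every certificate above has degree at most a constant times this number. Since $\Lambda>1/4$, we have $\Lambda\le8\kappa\sqrt{\log(ep)}/p^2$. The order is therefore at most $CL\kappa\sqrt{\log(ep)}/p$, which proves (ii).
\end{proof}

Given $S$, the proof uses only an eigenvalue bound for $A_S^TA_S$ and explicit inequalities on the columns of $B$. These can be checked with a number of operations polynomial in $n$. In the range of Theorem \ref{thm:up}, global optimality is thus easy to verify directly, even when the first exact relaxation has superpolynomial size.

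\subsection{Results}
Theorems \ref{thm:base}--\ref{thm:up} combine as follows.

\begin{theorem}\label{thm:order}
Fix $\epsilon>0$, and put $d_0=\sqrt\kappa+\kappa\sqrt\lambda$. Under Assumption \ref{ass}, w.h.p.:
\begin{itemize}
\item[(i)] if $d$ is fixed, $r\ge16d$ and $m=o(k^2)$, then $\Delta_d=1+o(1)$;
\item[(ii)] if $\log n\ge\log^2k$, then $d^*\ge c\,d_0$, and $\Delta_d=1+o(1)$ whenever $d=o(d_0)$;
\item[(iii)] if $m\ge\lambda k^{3/2+\epsilon}\sqrt{\log n}$, then $d^*\le C_\epsilon\,d_0\log n$;
\item[(iv)] if the conditions of (ii) and (iii) hold, $\lambda$ is fixed and $m=o(k^2)$, then
\[
d^*=\Theta\Big(\frac k{\sqrt m}\cdot\frac{\log n}{\log k}\Big),
\]
with constants that depend only on $\lambda$ and $\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm:base} and the last sentence of Theorem \ref{thm:low}.

If $\log n\ge\log^2k$, then $k^{C/r}\le e^C$. The minimum in \eqref{eq:low} is at most $2\min\{d^2,d/\sqrt\lambda\}$, as one sees by comparing $d$ with $\lambda^{-1/2}$. Hence
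\[
\Delta_d\ge1-o(1)-C\min\Big\{\frac{d^2}\kappa,\ \frac d{\kappa\sqrt\lambda}\Big\},
\]
which gives (ii).

For (iii), we use Theorem \ref{thm:up}. In its first case, $p_1\le C\sqrt\kappa\log n$. In its second case, $1/\lambda<8p_1^2\le Ck$, so that $r\sqrt{\log(1/\lambda)}\le C\log n$.

In (iv), $\kappa\to\infty$, so the upper bound is Theorem \ref{thm:up}.(ii). Setting $\Delta_{d^*}=0$ in \eqref{eq:low} gives $1/\lambda+d^*/(r\sqrt\lambda)\ge c\kappa$, which yields the lower bound.
\end{proof}

For example, let $n=\lceil k^{\log k}\rceil$ and $m=\lceil k^a\rceil$. If $\lambda\le1/k$ and $1<a<2$, then $d^*=k^{(2-a)/4+o(1)}$. If $\lambda=10^{-2}$ and $3/2<a<2$, then $d^*=\Theta(k^{(2-a)/2}\log k)$. The order also grows polynomially for signals of polynomial length. Indeed, if $1<a<2$ and $r\ge C/(2-a)$, then \eqref{eq:low} gives $d^*\ge ck^{(2-a)/8}$ for every $\lambda\le1/30$.

Whenever $\Delta_d=1+o(1)$, Theorem \ref{thm:base} shows that the relative square error $\|\widehat x-\xtrue\|^2/\|\xtrue\|^2$, the first performance metric of \cite{fos18}, is $(1+o(1))\lambda^2/4$. This concerns the estimate before quantization: as with the Lasso, rounding may still return $\xtrue$.

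\section{Conclusion}\label{sec:con}
For long signals and Gaussian measurements, the polynomial form of the non-convex BCS functional does not lead to exact relaxations of low order over the box. The signal is the global minimizer with $O(k\log n)$ measurements, but a fixed order removes the Lasso bias only when $m$ is of order $k^2$. In between, we have determined the required order up to a factor $O(\log n)$, provided that $\log n\ge\log^2k$ and $m\ge\lambda k^{3/2+\epsilon}\sqrt{\log n}$. Without the second condition, we have only the lower bound. For $n=k^r$ with $r$ fixed and large, the two bounds differ by a factor $k^{O(1/r)}$, and the exact exponent remains open.

\begin{thebibliography}{99}
\bibitem{sto10} M.~Stojnic, ``Recovery thresholds for $\ell_1$ optimization in binary compressed sensing,'' in \emph{IEEE ISIT}, 2010, pp. 1593--1597.

\bibitem{kei17} S.~Keiper, G.~Kutyniok, D.~G. Lee, and G.~E. Pfander, ``Compressed sensing for finite-valued signals,'' \emph{Linear Algebra Appl.}, vol. 532, pp. 570--613, 2017.

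\bibitem{fos18} S.~M. Fosson, ``Non-convex approach to binary compressed sensing,'' arXiv:1810.09872, 2018.

\bibitem{zha10} C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol.~38, pp. 894--942, 2010.

\bibitem{zha12} C.-H. Zhang and T.~Zhang, ``A general theory of concave regularization for high-dimensional sparse estimation problems,'' \emph{Statist. Sci.}, vol.~27, pp. 576--593, 2012.

\bibitem{las15} J.-B. Lasserre, \emph{An Introduction to Polynomial and Semi-Algebraic Optimization}. Cambridge University Press, 2015.

\bibitem{che17} Y.~Chen, D.~Ge, M.~Wang, Z.~Wang, Y.~Ye, and H.~Yin, ``Strong NP-hardness for sparse optimization with concave penalty functions,'' arXiv:1501.00622, 2015.

\bibitem{jud11} A.~Juditsky and A.~Nemirovski, ``On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization,'' \emph{Math. Program.}, vol. 127, pp. 57--88, 2011.

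\bibitem{din21} Y.~Ding, D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~11, 2021.

\bibitem{ma15} T.~Ma and A.~Wigderson, ``Sum-of-squares lower bounds for sparse PCA,'' arXiv:1507.06370, 2015.

\bibitem{pot20} A.~Potechin and G.~Rajendran, ``Machinery for proving sum-of-squares lower bounds on certification problems,'' arXiv:2011.04253, 2020.

\bibitem{fos19} S.~M. Fosson and M.~Abuabiah, ``Recovery of binary sparse signals from compressed linear measurements via polynomial optimization,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~7, 2019.

\bibitem{ste96} G.~Stengle, ``Complexity estimates for the Schm\"udgen Positivstellensatz,'' \emph{J. Complexity}, vol.~12, pp. 167--174, 1996.

\bibitem{lee16} T.~Lee, A.~Prakash, R.~de~Wolf, and H.~Yuen, ``On the sum-of-squares degree of symmetric quadratic functions,'' in \emph{Computational Complexity Conference}, 2016.

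\bibitem{nis94} N.~Nisan and M.~Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol.~4, pp. 301--313, 1994.

\bibitem{nay99} A.~Nayak and F.~Wu, ``The quantum query complexity of approximating the median and related statistics,'' in \emph{ACM STOC}, 1999, pp. 384--393.

\bibitem{dia24} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel, ``SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more,'' arXiv:2412.21203, 2024.

\bibitem{ver18} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ras10} G.~Raskutti, M.~J. Wainwright, and B.~Yu, ``Restricted eigenvalue properties for correlated Gaussian designs,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp. 2241--2259, 2010.

\bibitem{fuc04} J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp. 1341--1344, 2004.

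\bibitem{bor95} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{gla63} G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol.~13, pp. 203--210, 1963.

\bibitem{sze75} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. American Mathematical Society, 1975.
\end{thebibliography}
\end{document}
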